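\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title[The Lipschitz-type condition for nonsmooth problems]{The Lipschitz-type condition for nonsmooth monotone equilibrium problems: a sharp $d\log(1/\e)$ theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how restrictive the Lipschitz-type condition of the extragradient method is when the Bregman distance may be fitted to the problem. Every monotone equilibrium bifunction with bounded diagonal subgradients on a bounded convex set of dimension $d$ satisfies this condition, up to an error $\e$, for a Bregman distance of diameter $O(d\log(1/\e))$. No continuity in the first variable is needed, and the bound is optimal in $d$ and $\e$ jointly. In an arbitrary Banach space the same result holds with an approximate dimension in place of $d$. In such a geometry the extragradient method has the rate $O(d\log N/N)$ with a constant step and no linesearch. With slowly decreasing steps, its iterates converge in finite dimensions. Examples show that monotonicity, the error term and the dependence of the distance on the problem are all necessary.
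\end{abstract}
\maketitle

\section{Introduction}
Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f:C\times C\to\R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli \cite{BO} asks for $x^*\in C$ with
\[
f(x^*,y)\ge0\qquad\text{for all }y\in C.
\]
We write $E(f)$ for its solution set. Variational inequalities correspond to $f(x,y)=\la Ax,y-x\ra$.

The extragradient method \cite{Kor} was extended to this problem in \cite{TDN}. Its analysis rests on an upper bound for the defect
\[
\Delta_f(x,y,z)=f(x,z)-f(x,y)-f(y,z).
\]
Mastroeni's Lipschitz-type condition \cite{Mas} bounds it by $c_1\|y-x\|^2+c_2\|z-y\|^2$. Jouymandi and Moradlou \cite{JM} replaced the squared distances by the Bregman distance $\phi$ of $\|\cdot\|^2$, obtaining their $\phi$-Lipschitz-type condition. When that condition is unavailable, they turn to a linesearch. General Bregman distances
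\[
D_h(y,x)=h(y)-h(x)-\la\nabla h(x),y-x\ra
\]
were admitted in \cite{ERR}. For operators the resulting condition is the relative Lipschitzness of Cohen, Sidford and Tian \cite{CST}, and Stonyakin et al.\ \cite{St1} allow an additive error. Absorbing the constants into $h$, we arrive at
\begin{equation}\tag{$L_\e$}\label{L}
\Delta_f(x,y,z)\le D_h(y,x)+D_h(z,y)+\e\qquad\text{for all }x,y,z\in C.
\end{equation}
The cost of this condition is the diameter
\[
\Theta(h)=\sup_{x,y\in C}D_h(y,x),
\]
because for monotone $f$ it guarantees the accuracy $\Theta(h)/N+\e$ after $N$ extragradient steps.

The exact condition $(L_0)$ is known for Lipschitz operators and strongly convex $h$ \cite{Nem}, and for gradients of relatively smooth functions \cite{BBT,LFN,CST}. Variants of it hold for certain bilinear games \cite{She,CST,JT}. For a general nonsmooth monotone problem, the best bound known to us is $\Theta(h)=O(1/\e)$, obtained by multiplying a strongly convex function by $1/\e$. This is the device behind universal methods \cite{Nes,St2}, and it gives the rate $N^{-1/2}$. It leaves open whether the condition reflects genuine smoothness of $f$, or whether monotonicity already supplies a suitable distance.

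In this paper we answer this question. Normalize $C$ and the diagonal subgradients of $f$ to have norm at most one.
\begin{enumerate}
\item In dimension $d$, \emph{every} monotone bifunction satisfies \eqref{L} for a smooth convex $h$ with $\Theta(h)=O(d\log(1/\e))$. In a general Banach space, $d$ can be the rank of any operator that approximates the identity on $C$ to within $\e/300$ (Theorem \ref{main}).
\item The order $d\log(1/\e)$ cannot be improved for any $d\ge2$ (Theorem \ref{lower}).
\item With such a distance and a constant step, the extragradient method has the rate $O(d\log N/N)$. In finite dimensions one distance serves for all accuracies if the steps are of order $1/\log^2n$, and then the iterates themselves converge (Theorems \ref{rate} and \ref{conv}).
\end{enumerate}
These are statements about the existence of a geometry. The function $h$ must depend on $f$, and we do not claim that it is easy to compute. In particular, we make no claim about black-box oracle complexity.

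The proof has two parts. For a smoothed diagonal subgradient $V$ of $f$, we first solve the nonsymmetric Monge--Amp\`ere inequality
\[
\det(\nabla^2H+V')\le\tfrac54\det\nabla^2H
\]
with a convex $H$ of oscillation $O(d)$. Here we use Perron's method and a volume comparison in the tradition of Alexandrov; see \cite{AA} for Jacobians of monotone maps. We then attach to $H$ an exponential family on the dual space. The determinant inequality forces the increments of $V$ to act on this family as small translations, which yields \eqref{L} at one scale. Log-Laplace transforms as regularizers are familiar from the universal and entropic barriers \cite{NN,BE}.

\section{Preliminaries}
The closed unit ball of a norm $\|\cdot\|$ is denoted by $B$, and the dual norm by $\|\cdot\|_*$. On $\R^d$ we also use the Euclidean norm $|\cdot|$ and the order $\succeq$ on symmetric matrices. In \eqref{L}, the function $h$ is always convex and differentiable on an open convex set containing $C$. The letter $c$ stands for positive absolute constants.

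A set $\Gamma\subset E\times E^*$ is monotone if $\la b-b',x-x'\ra\ge0$ for all $(x,b),(x',b')\in\Gamma$. We shall use three known facts.

\begin{lm}[Debrunner--Flor \cite{DF}]\label{ext}
Let $B^*$ be the unit ball of $E^*$. Every monotone subset of $E\times B^*$ is contained in a monotone subset of $E\times B^*$ whose domain is $E$.
\end{lm}

\begin{lm}[\cite{AA,EG}]\label{alex}
A monotone map $\R^d\to\R^d$ is continuous almost everywhere. A convex function $g$ on an open convex subset of $\R^d$ has a second order expansion almost everywhere, with Hessian $\nabla^2g$. Its distributional Hessian is $\nabla^2g\,dx$ plus a positive semidefinite singular measure.
\end{lm}

For probability densities put $\TV(\rho,\rho')=\sup_S\int_S(\rho-\rho')$. Thus $\int\max(\rho,\rho')=1+\TV(\rho,\rho')$.

\begin{lm}[Pinsker's inequality \cite{CT}]\label{pinsker}
$2\TV(\rho,\rho')^2\le\int\rho\log(\rho/\rho')$.
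\end{lm}

We also need a matrix lemma, in which $M$ is not assumed symmetric.

\begin{lm}\label{matrix}
Suppose that $\la Mu,u\ra\ge\kappa|u|^2$ for all $u$, where $\kappa>0$. On symmetric positive definite matrices, the function
\[
\Phi(P,M)=\frac{\det(P+M)}{\det P}=\det(I+MP^{-1})
\]
is convex and nonincreasing in $P$. Moreover, $\Phi(P,M)\ge1+\kappa\tr P^{-1}$.
\end{lm}
\begin{proof}
The eigenvalues $\beta_i$ of $Z=P^{-1/2}MP^{-1/2}$ have positive real parts. Hence
\[
\Phi(P,M)=\prod_i|1+\beta_i|\ge1+\tr Z\ge1+\kappa\tr P^{-1}.
\]
Since $|(I+Z)u|\ge|u|$, the matrix $Y=(I+Z)^{-1}$ is a contraction. For symmetric $R$, the first two derivatives of $t\mapsto\log\Phi(P+tP^{1/2}RP^{1/2},M)$ at $0$ are
\[
\tr(YR)-\tr R\qquad\text{and}\qquad\tr(R^2)-\tr(YRYR).
\]
The first is nonpositive when $R\succeq0$. The second is always nonnegative, by the Cauchy--Schwarz inequality for the Frobenius norm. So $\Phi(\cdot,M)$ is nonincreasing and log-convex.
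\end{proof}

\section{A Bregman Distance Adapted to the Bifunction}
From now on $C\subset B$, and $f$ satisfies the following conditions.
\begin{enumerate}
\item[(A1)] $f(x,x)=0$ for $x\in C$.
\item[(A2)] $f$ is monotone: $f(x,y)+f(y,x)\le0$ for $x,y\in C$.
\item[(A3)] Each function $f(x,\cdot)$ is convex and lower semicontinuous.
\item[(A4)] For each $x\in C$ there is $Ax\in E^*$ with $\|Ax\|_*\le1$ and $f(x,y)\ge\la Ax,y-x\ra$ for all $y\in C$.
\end{enumerate}
Condition (A4) follows from (A1) and (A3) if each $f(x,\cdot)$ is $1$-Lipschitz. A set of radius $R$ with subgradients bounded by $G$ is handled by passing to $f(Rx,Ry)/(GR)$.

By (A2) and (A4), the operator $A$ is monotone and $f(x,z)\le\la Az,z-x\ra$. Therefore
\begin{equation}\label{cyc}
\begin{aligned}
\Delta_f(x,y,z)&\le\la Ax,x-y\ra+\la Ay,y-z\ra+\la Az,z-x\ra\\
&=\la Ax-Ay,x-y\ra+\la Az-Ay,z-x\ra.
\end{aligned}
\end{equation}
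The first line shows that $\Delta_f\le6$.

In the next two lemmas, $\R^d$ carries an arbitrary norm, and $V:\R^d\to\R^d$ is a $C^\infty$ map with bounded, uniformly continuous Jacobian $V'$. We assume that, for some $\kappa>0$,
\begin{equation}\label{V}
\la V'(x)u,u\ra\ge\kappa|u|^2\quad(x,u\in\R^d),\qquad \|V(x)\|_*\le2\quad(x\in4B).
\end{equation}

\begin{lm}\label{MA}
There is a $C^\infty$ function $H$ on $\R^d$ such that $\nabla^2H\succeq\kappa I$, $-88d\le H\le0$ on $3B$, and
\begin{equation}\label{det}
\det(\nabla^2H+V')\le\tfrac54\det\nabla^2H\qquad\text{on }\R^d.
\end{equation}
\end{lm}
\begin{proof}
\emph{Admissible functions.} Call a convex function $g$ on an open convex set admissible if, almost everywhere, $\nabla^2g$ is positive definite and $\Phi(\nabla^2g,V')\le6/5$. By Lemma \ref{matrix}, it then satisfies $\nabla^2g\succeq\kappa I$, so it is strongly convex by Lemma \ref{alex}. Fix $L$ so large that $\frac L2|x|^2$ is admissible. Adding a convex function preserves admissibility. So does taking the maximum of two admissible functions, because $\nabla^2\max(g_1,g_2)=\nabla^2g_1$ almost everywhere on $\{g_1\ge g_2\}$.

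Let $\chi_r$ be a standard mollifier of radius $r$. There is a function $\omega(r)\to0$ such that, for every admissible $g$ and wherever the convolution is defined,
\begin{equation}\label{moll}
\nabla^2(g*\chi_r)\succeq\kappa I,\qquad\Phi\big(\nabla^2(g*\chi_r),V'\big)\le\tfrac65+\omega(r).
\end{equation}
Indeed, $(\nabla^2g)^{-1}$ and $V'$ are bounded and $V'$ is uniformly continuous. Thus $\Phi(\nabla^2g(x'),V'(x))\le6/5+\omega(r)$ for almost all $x'$ with $|x'-x|\le r$. By Lemma \ref{matrix}, this bound survives averaging in $x'$ and adding the singular part of the Hessian.

The inequalities \eqref{moll} pass to locally uniform limits of $g$. Letting $r\to0$ afterwards shows that such limits are admissible.

\emph{An extremal function.} Let $\Omega$ be the interior of $4B$. Among the admissible functions $g\le0$ on $\Omega$, choose one that maximizes $\int_\Omega g$. It exists: the class is nonempty, a maximizing sequence of convex functions is bounded in $L^1$ and so has a locally uniformly convergent subsequence, and Fatou's lemma applies. Put
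\[
m=-\inf_\Omega g\in(0,\infty),\qquad k(p)=\sup_{x\in\Omega}\big(\la p,x\ra-g(x)\big).
\]
By strong convexity, $\nabla k$ is a Lipschitz map into $4B$. The conjugate $\bar g=k^*$ is the lower semicontinuous extension of $g$.

We claim that
\begin{equation}\label{tight}
\det\big(I+V'(\nabla k(p))\nabla^2k(p)\big)\ge\tfrac65
\end{equation}
whenever $\|p\|_*<m/8$ and $\nabla k$ is differentiable at $p$. Write $x=\nabla k(p)$ and $Q=\nabla^2k(p)\succeq0$. Since $k(p)\ge m-4\|p\|_*$, we have
\[
\bar g(x)=\la p,x\ra-k(p)\le8\|p\|_*-m<0.
\]
Suppose that \eqref{tight} fails. For a small $t>0$, the matrix $P=(Q+2tI)^{-1}$ then satisfies $\Phi(P,V'(x'))<6/5$ for all $x'$ near $x$. For small $\pi$,
\[
k(p+\pi)\le k(p)+\la\pi,x\ra+\tfrac12\la(Q+tI)\pi,\pi\ra.
\]
Using $\pi=(Q+tI)^{-1}u$ in the definition of $k^*(x+u)$, we obtain for small $u$
\[
\bar g(x+u)\ge\bar g(x)+\la p,u\ra+\tfrac12\la(Q+tI)^{-1}u,u\ra.
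\]
Choose $r>0$ small, and then $\delta>0$ small. The function
\[
q(x+u)=\bar g(x)+\la p,u\ra+\tfrac12\la Pu,u\ra+\delta
\]
is negative and admissible for $|u|<r$, and is smaller than $\bar g(x+u)$ for $r/2\le|u|<r$. Replace $g$ by $\max(g,q)$ on the part of $\Omega$ where $|u|<r$. The new function is locally convex, hence convex, and it is admissible and nonpositive. It exceeds $g$ somewhere in $\Omega$, because $\bar g(x)$ is the lower limit of $g$ at $x$. This contradicts maximality and proves \eqref{tight}.

\emph{Comparison of volumes.} The Lipschitz map $\Psi(p)=p+V(\nabla k(p))$ is injective. To see this, pair the equation $\Psi(p)=\Psi(p')$ with $\nabla k(p)-\nabla k(p')$. Monotonicity of $\nabla k$ and \eqref{V} give $\nabla k(p)=\nabla k(p')$, and hence $p=p'$.

By \eqref{V}, $\Psi$ maps the dual ball of radius $m/8$ into the dual ball of radius $m/8+2$. The area formula and \eqref{tight} yield
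\[
\tfrac65\le(1+16/m)^d\le e^{16d/m}.
\]
Thus $m\le88d$.

\emph{Extension and smoothing.} The function $g_1(x)=\frac L2|x|^2+K(\|x\|-\frac72)$ is admissible for $K>0$. It is positive outside $\frac72B$, and for large $K$ it is less than $-m$ on $\frac{13}4B$. Let $\tilde g$ equal $\max(g,g_1)$ on $\Omega$ and $g_1$ elsewhere. Then $\tilde g$ is admissible on $\R^d$ and equals $g$ on $\frac{13}4B$. By \eqref{moll}, $H=\tilde g*\chi_r$ has the required properties for small $r$.
\end{proof}

The next lemma turns the local inequality \eqref{det} into an estimate for three points. The constants in that estimate do not depend on $d$.

\begin{lm}\label{family}
Let $0<\tau\le1$. Call a pair $(w,b)\in\R^d\times\R^d$ compatible if
\[
\la V(x)-b,x-w\ra\ge-\tau/6\qquad\text{for all }x\in\R^d.
\]
There is a $C^\infty$ convex function $h$ on $\R^d$, with $\|\nabla h\|_*\le90d$ on $2B$, that has the following property. If $(w_i,b_i)$, $i=0,1,2$, are compatible and
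\[
D_h(w_0,w_1)+D_h(w_2,w_0)\le\tau/200,
\]
then $|\la b_i-b_0,w_j-w_0\ra|\le\tau\log4$ for all $i,j\in\{1,2\}$.
\end{lm}
\begin{proof}
Take $H$ from Lemma \ref{MA}. Its conjugate $H^*$ is smooth and grows superlinearly. Define
\[
h(w)=\tau\log\int_{\R^d}e^{(\la p,w\ra-H^*(p))/\tau}\,dp,\qquad
\rho_w(p)=e^{(\la p,w\ra-H^*(p)-h(w))/\tau}.
\]
Then $h$ is smooth and convex, each $\rho_w$ is a probability density, and
\begin{equation}\label{KL}
\nabla h(w)=\int p\,\rho_w(p)\,dp,\qquad D_h(w',w)=\tau\int\rho_w\log\frac{\rho_w}{\rho_{w'}}.
\end{equation}

Let $w\in2B$. The convex function $W(p)=H^*(p)-\la p,w\ra+H(w)$ vanishes at $p_0=\nabla H(w)$, and $\rho_w$ is proportional to $e^{-W/\tau}$. Convexity and integration by parts give
\[
\int W\rho_w\le\int\la\nabla W(p),p-p_0\ra\rho_w(p)\,dp=\tau d.
\]
On the other hand,
\[
W(p)\ge\sup_{u\in B}\big(\la p,u\ra-H(w+u)+H(w)\big)\ge\|p\|_*-88d.
\]
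By \eqref{KL}, $\|\nabla h(w)\|_*\le90d$.

Now let $(w,b)$ be compatible, let $x\in\R^d$, and put $p=\nabla H(x)$. Since $\nabla H^*(p)=x$, we have $H^*(p+V(x)-b)\ge H^*(p)+\la V(x)-b,x\ra$. Therefore
\begin{equation}\label{point}
\rho_w\big(p+V(x)-b\big)\le e^{-\la V(x)-b,x-w\ra/\tau}\rho_w(p)\le e^{1/6}\rho_w(p).
\end{equation}
The maps $\nabla H$ and $\nabla H+V$ are smooth and strongly monotone, so they are diffeomorphisms of $\R^d$. Substitute $q=\nabla H(x)+V(x)$, apply \eqref{point} and \eqref{det}, and then substitute $p=\nabla H(x)$. As $\frac54e^{1/6}<\frac32$, the result is
\begin{equation}\label{key}
\int\max\{\rho_{w_0}(q-b_0),\rho_{w_i}(q-b_i)\}\,dq\le\frac32\int\max\{\rho_{w_0}(p),\rho_{w_i}(p)\}\,dp.
\end{equation}

Write $\rho=\rho_{w_0}$ and $b=b_i-b_0$. By \eqref{KL} and Lemma \ref{pinsker}, both $\rho_{w_1}$ and $\rho_{w_2}$ are within $1/20$ of $\rho$ in total variation. Hence \eqref{key} and the triangle inequality give
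\begin{equation}\label{shift}
\TV\big(\rho(\cdot-b),\rho\big)\le\frac32\cdot\frac{21}{20}-1+\frac1{20}=\frac58.
\end{equation}

Consider the set $S=\{\rho/2\le\rho_{w_j}\le2\rho\}$. The sets $\{\rho_{w_j}<\rho/2\}$ and $\{\rho_{w_j}>2\rho\}$ have $\rho$-measure at most $2/20$ and $1/20$, respectively. So $\int_S\rho\ge17/20$. If $S+b$ were disjoint from $S$, its measure would be at least $17/20$ for $\rho(\cdot-b)$ and at most $3/20$ for $\rho$. This contradicts \eqref{shift}.

Thus $p$ and $p+b$ both lie in $S$ for some $p$. The function $\log(\rho_{w_j}/\rho)$ is affine with gradient $(w_j-w_0)/\tau$, and its values at these two points differ by at most $\log4$. This is the asserted inequality.
\end{proof}

We return to the Banach space $E$ and treat a single scale.

\begin{prop}\label{scale}
Let $0<\tau\le1$, and let $T:E\to E$ be a bounded linear operator of rank $d\ge1$ with $\|x-Tx\|\le\tau/30$ on $C$. There is a $C^\infty$ convex function $h$ on $E$ with $\Theta(h)\le720d$ such that, for $x,y,z\in C$,
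\[
D_h(y,x)+D_h(z,y)\le\tau/200\quad\Longrightarrow\quad\Delta_f(x,y,z)\le5\tau.
\]
If $T$ is the identity, then also $\|\nabla h\|_*\le90d$ on $2B$.
\end{prop}
\begin{proof}
By Lemma \ref{ext}, we may assume that $A$ is defined, monotone and bounded by one on all of $E$. Identify $F=T(E)$ with $\R^d$, keeping the induced norm, and put $\eta=\tau/30$. Choose a smooth probability density $\chi$ on $F$, supported in the ball of radius $\eta$, and set
\[
V(v)=\int A(v+\xi)|_F\,\chi(\xi)\,d\xi+\kappa v\qquad(v\in F).
\]
The integral exists by Lemma \ref{alex}. For small $\kappa>0$, the map $V$ satisfies the assumptions of Lemma \ref{family}, and $\kappa|Tx|^2\le4\eta$ for all $x\in C$.

For $x\in C$ and $\|\xi\|\le\eta$, monotonicity of $A$ gives
\[
\la A(v+\xi)-Ax,v-Tx\ra\ge-2\|\xi+Tx-x\|\ge-4\eta.
\]
Also $\kappa\la v,v-Tx\ra\ge-\kappa|Tx|^2/4\ge-\eta$. Since $5\eta=\tau/6$, the pair $(Tx,Ax|_F)$ is compatible.

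Let $h$ be the function of Lemma \ref{family} composed with $T$. As $T(C)\subset2B$, we have $\Theta(h)\le2\cdot90d\cdot4$. Replacing $x-y$ and $z-x$ by their images under $T$ changes the last line of \eqref{cyc} by at most $8\eta$. Apply Lemma \ref{family} with $(w_0,w_1,w_2)=(Ty,Tx,Tz)$. It gives $\Delta_f(x,y,z)\le3\tau\log4+8\eta\le5\tau$.
\end{proof}

\begin{thm}\label{main}
Let $C$ be a nonempty closed convex subset of the unit ball of a Banach space $E$, let $f$ satisfy (A1)--(A4), and let $0<\e\le1$. Suppose that some bounded linear operator $T:E\to E$ of rank $d\ge1$ satisfies $\|x-Tx\|\le\e/300$ on $C$; this holds in particular if $\dim E=d$. Then \eqref{L} holds for a $C^\infty$ convex function $h$ on $E$ with
\[
\Theta(h)\le c\,d\log(2/\e).
\]
\end{thm}
\begin{proof}
Let $J$ be the least integer with $5\cdot2^{-J}\le\e$. Then $2^{-J}>\e/10$, so Proposition \ref{scale} applies with $\tau=2^{-j}$ for $0\le j\le J$. Let $h_j$ be the resulting functions. We claim that
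\begin{equation}\label{scales}
\Delta_f(x,y,z)\le2000\max_{0\le j\le J}\big(D_{h_j}(y,x)+D_{h_j}(z,y)\big)+5\cdot2^{-J}.
\end{equation}
Suppose that $s=\Delta_f(x,y,z)$ exceeds $5\cdot2^{-J}$, and take the least $j\ge0$ with $s>5\cdot2^{-j}$. Then $s\le10\cdot2^{-j}$; for $j=0$ this follows from $s\le6$. By Proposition \ref{scale},
\[
D_{h_j}(y,x)+D_{h_j}(z,y)>2^{-j}/200\ge s/2000.
\]
This proves \eqref{scales}. Take $h=2000\sum_{j=0}^Jh_j$, and note that $J+1\le\log_2(20/\e)$.
\end{proof}

\begin{rk}
The space $E$ need not be uniformly convex, smooth or reflexive. If rank $d$ operators approximate the identity on $C$ with error $O(e^{-\alpha d})$ for some $\alpha>0$, then $\Theta(h)=O(\log^2(1/\e))$.
\end{rk}

\begin{rk}
Adding $g(y)-g(x)$ to $f(x,y)$ leaves $\Delta_f$ unchanged. One function $h$ therefore serves all mixed problems obtained from $f$ with a convex $g$, on all closed convex subsets of $C$.
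\end{rk}

\section{An Extragradient Algorithm}
In this section $C$ is weakly compact, so the minima below are attained. Accuracy is measured by the convex, lower semicontinuous function
\[
\gap(y)=\sup_{u\in C}f(u,y)\ge0.
\]
It vanishes on $E(f)$ by (A2). Conversely, suppose that $\gap(y)=0$ and that $f$ is upper semicontinuous in its first variable. For $u_t=y+t(u-y)$ with $0<t\le1$, convexity gives $0=f(u_t,u_t)\le tf(u_t,u)$. Letting $t\to0$ shows that $y\in E(f)$.

The following iteration is the extragradient step of \cite{TDN,JM,ERR}.

\medskip
\noindent{\bf Algorithm 1}
\begin{description}
\item[Step 0] Choose $h$, steps $\lambda_n>0$ and $x_0\in C$. Put $n=0$.
\item[Step 1] Choose $y_n\in\arg\min_{y\in C}\{\lambda_nf(x_n,y)+D_h(y,x_n)\}$.
\item[Step 2] Choose $x_{n+1}\in\arg\min_{y\in C}\{\lambda_nf(y_n,y)+D_h(y,x_n)\}$.
\item[Step 3] Increase $n$ by one and return to Step 1.
\end{description}
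We put $\bar y_N=\sum_{n<N}\lambda_ny_n/\sum_{n<N}\lambda_n$ and $r_n=D_h(y_n,x_n)+D_h(x_{n+1},y_n)$. The basic estimate is standard; compare \cite{JM,CST,St1}.

\begin{lm}\label{step}
For every $u\in C$,
\[
\lambda_nf(u,y_n)\le-\lambda_nf(y_n,u)\le D_h(u,x_n)-D_h(u,x_{n+1})-r_n+\lambda_n\Delta_f(x_n,y_n,x_{n+1}).
\]
\end{lm}
\begin{proof}
If $\varphi$ is convex and $v$ minimizes $\varphi+D_h(\cdot,x)$ on $C$, then first order optimality gives
\[
\varphi(v)+D_h(v,x)+D_h(w,v)\le\varphi(w)+D_h(w,x)\qquad(w\in C).
\]
Apply this to Step 1 with $w=x_{n+1}$ and to Step 2 with $w=u$, and add. This gives the second inequality. The first is (A2).
\end{proof}

\begin{thm}\label{rate}
Take $h$ from Theorem \ref{main} and $\lambda_n=1$. Then
\[
\gap(\bar y_N)\le\frac{c\,d\log(2/\e)}N+\e.
\]
If $\dim E=d\le N$, the choice $\e=d/N$ gives $\gap(\bar y_N)\le c\,(d/N)\log(2N/d)$.
\end{thm}
\begin{proof}
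By \eqref{L} and Lemma \ref{step}, $f(u,y_n)\le D_h(u,x_n)-D_h(u,x_{n+1})+\e$. Average over $n$ and use the convexity of $f(u,\cdot)$.
\end{proof}

The accuracy need not be fixed in advance.

\begin{thm}\label{conv}
Let $\dim E=d$, and put $J_n=\lceil2\log_2(n+2)\rceil$ and $\lambda_n=\frac12(J_n+1)^{-2}$. For every $f$ satisfying (A1)--(A4) there is a $C^1$ strongly convex $h$ with $\Theta(h)\le cd$ such that, from any starting point,
\[
\gap(\bar y_N)\le\frac{c\,d\log^2(N+2)}{N}\qquad\text{for all }N\ge1.
\]
Moreover, $\{x_n\}$ and $\{y_n\}$ converge to a common zero of $\gap$. If $f$ is upper semicontinuous in its first variable, this limit belongs to $E(f)$.
\end{thm}
\begin{proof}
Apply Proposition \ref{scale} with $T=I$ and $\tau=2^{-j}$ for every $j\ge0$, and normalize the resulting functions by $h_j(0)=0$. Choose a Euclidean norm with $|\cdot|\le\|\cdot\|$, and set
\[
h(x)=|x|^2+2000\sum_{j\ge0}(j+1)^{-2}h_j(x).
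\]
The series converges in $C^1$ on $2B$. We have $\Theta(h)\le cd$ and $D_h(y,x)\ge|y-x|^2$. Inequality \eqref{scales} now holds for every $J$. Using it with $J=J_n$ in Lemma \ref{step}, we get
\begin{equation}\label{fejer}
\lambda_nf(u,y_n)\le-\lambda_nf(y_n,u)\le D_h(u,x_n)-D_h(u,x_{n+1})-\frac{r_n}2+\frac5{(n+2)^2}.
\end{equation}
Sum over a block $I$ of consecutive indices. The $\lambda_n$-weighted mean $\bar y_I$ of the corresponding $y_n$ satisfies
\begin{equation}\label{block}
\gap(\bar y_I)\le\frac{\Theta(h)+5}{\sum_{n\in I}\lambda_n}.
\end{equation}
This gives the stated rate. By compactness, it also shows that $\gap$ has a zero.

If $u$ is any zero of $\gap$, then $f(y_n,u)\le0$. Hence \eqref{fejer} implies that $D_h(u,x_n)$ converges and that $\sum r_n<\infty$. In particular, the numbers $e_n=|y_n-x_n|+|x_{n+1}-y_n|$ are square summable.

For a positive integer $\ell$, divide the indices $\ell^3\le n<2\ell^3$ into $\ell^2$ blocks of length $\ell$. On one of these blocks, say $I_\ell$, we have $\sum e_n^2=O(\ell^{-2})$, and hence $\sum e_n=O(\ell^{-1/2})$. So the points $x_n$ with $n\in I_\ell$ are within $O(\ell^{-1/2})$ of $\bar y_{I_\ell}$. By \eqref{block}, $\gap(\bar y_{I_\ell})\to0$.

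Consequently, a subsequence of $\{x_n\}$ converges to a zero $u$ of $\gap$. Along this subsequence $D_h(u,x_n)\to0$. Since the whole sequence $D_h(u,x_n)$ converges, $x_n\to u$. Finally, $e_n\to0$ gives $y_n\to u$.
\end{proof}

\section{Sharpness and Examples}
For a differentiable convex function $\gamma$ of one variable, $\nu=\gamma''$ is a measure without atoms, and
\begin{equation}\label{1d}
D_\gamma(y,x)=\int_x^y(y-r)\,d\nu(r)\qquad(x<y).
\end{equation}
We first show that Theorem \ref{main} is optimal.

\begin{thm}\label{lower}
Let $d\ge2$ and $0<\e\le10^{-5}$. There are a compact convex subset $C$ of the unit ball of $\ell_\infty^d$ and a continuous $f$ satisfying (A1)--(A4) such that \eqref{L} implies
\[
\Theta(h)\ge\frac{d-1}{1536}\log\frac1\e.
\]
\end{thm}
\begin{proof}
\emph{The operator.} Put $n=d-1$. For $1\le i\le n$ and $\sigma\in\{-1,1\}^{i-1}$, let $x_\sigma=(\sigma,0,\dots,0)\in\ell_\infty^n$. Consider all pairs
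\[
(x,b)=\big(x_\sigma+\tfrac34e_i,\ \beta e_i\big),\qquad\beta\in\{\tfrac12,1\},
\]
where $e_i$ is the $i$th unit vector. They form a monotone set. Indeed, $\la b,x'-x\ra+\la b',x-x'\ra$ is zero if $i=i'$, and is at most $\frac14-\frac38$ if $i<i'$.

Extend this set by Lemma \ref{ext}, select a single-valued map, and mollify it at radius $\e/16$ in the maximum norm. We obtain a smooth monotone $A$ with $\|Ax\|_1\le1$. Comparing with the pairs above before averaging, we see that the $i$th coordinate $a(r)$ of $A(x_\sigma+re_i)$ satisfies
\begin{equation}\label{jump}
a(\tfrac34-\e)\le\tfrac12+\tfrac18,\qquad a(\tfrac34+\e)\ge1-\tfrac18.
\end{equation}

\emph{The bifunction.} Let $\psi(x,y)=\frac12\la Ax+Ay,y-x\ra$. This function is antisymmetric, and $\psi(x,y)\ge\la Ax,y-x\ra$. Put
\begin{gather*}
C=\Big\{(x,t):\ x\in[-1,1]^n,\ \frac{|x|^2}{2n}\le t\le1\Big\},\qquad\hat x=\Big(x,\frac{|x|^2}{2n}\Big),\\
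f\big((x,s),(y,t)\big)=\max\Big\{\la Ax,y-x\ra,\ \psi(x,y)+K\Big(\frac{|y|^2}{2n}-t\Big)\Big\}.
\end{gather*}
For large $K$, this bifunction is convex in $(y,t)$. It lies between $\la Ax,y-x\ra$ and $\psi(x,y)$, so (A1)--(A4) hold. Moreover, $f(\hat x,\hat y)=\psi(x,y)$.

\emph{Reduction to the cube.} Let $h$ satisfy \eqref{L}, and write $\Theta=\Theta(h)$. After subtracting a tangent affine function, we have $0\le h\le\Theta$ on $C$. The inequality $D_h(\hat x+(0,\frac12),\hat x)\le\Theta$ gives $\partial_th(\hat x)\ge-4\Theta$. Hence $g(x)=h(\hat x)+2\Theta|x|^2/n$ satisfies
\[
D_g(y,x)=D_h(\hat y,\hat x)+\big(\partial_th(\hat x)+4\Theta\big)\frac{|y-x|^2}{2n}\ge D_h(\hat y,\hat x).
\]
So $g$ is convex on $[-1,1]^n$, $0\le g\le3\Theta$, and the pair $\psi,g$ satisfies \eqref{L}.

\emph{The estimate on one line.} Fix $i$ and $\sigma$. Put $\gamma(r)=g(x_\sigma+re_i)$ and $\nu_0=\gamma''([0,\frac78])$. On this line, take the points with parameters $y=\frac34-\e$, $z=\frac34+\e$ and $x=y-s$, where $0<s\le\frac12$. By \eqref{jump}, the defect of $\psi$ at these points is
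\[
\tfrac12\big[(a(z)-a(y))s-2\e(a(y)-a(x))\big]\ge s/8-2\e.
\]
Since $D_\gamma(z,y)\le2\e\nu_0$, condition \eqref{L} gives
\[
s/8\le D_\gamma(y,y-s)+(3+2\nu_0)\e.
\]
Integrate against $ds/s^2$ over $[48\e,\frac12]$. By \eqref{1d} and Fubini's theorem, the first term on the right contributes at most $\nu_0$. Thus
\[
\frac18\log\frac1{96\e}\le2\nu_0+\frac1{16},
\]
and so $\nu_0\ge\frac1{32}\log(1/\e)$.

Finally, $\gamma(1)+\gamma(-1)-2\gamma(0)\ge\nu_0/8$. One of $\gamma(\pm1)$ therefore exceeds $\gamma(0)$ by at least $\frac1{512}\log(1/\e)$. Choosing the signs of $\sigma$ successively in this way, we reach $3\Theta\ge\frac n{512}\log(1/\e)$.
\end{proof}

In Theorem \ref{lower}, the bifunction depends on $\e$, and $f(x,\cdot)$ may be steep away from the diagonal. The next example is a single bifunction that is $1$-Lipschitz in its second variable.

\begin{exa}[The error term cannot be removed]
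Let $C=[0,1]$ and $\theta_n=1/(20n^2)$. Starting from $C$, at stage $n\ge1$ replace each current interval $[x,x+\ell]$ by the two intervals
\[
I=[x+\ell/2,\ x+\ell/2+w],\qquad I'=[x+\ell-w,\ x+\ell],\qquad w=\theta_n\ell.
\]
Let $a$ be the associated continuous Cantor function, which increases by $m=2^{-n}$ on each of $I$ and $I'$. Put $\psi(x,y)=a(\max\{x,y\})(y-x)$. Define $f(x,\cdot)$ as the supremum of the affine minorants of $\psi(x,\cdot)$ on $C$ whose slopes lie in $[0,1]$.

Then $f(x,\cdot)$ is convex and $1$-Lipschitz, and $f$ is continuous because $\psi$ is uniformly continuous. Also $a(x)(y-x)\le f(x,y)\le\psi(x,y)$, and $\psi$ is antisymmetric. So (A1)--(A4) hold.

For an interval $[x,x+\ell]$ as above, let $y$ be the right end of $I$, let $z$ be the left end of $I'$, and put $\alpha=a(x)$. The function $r\mapsto\alpha(r-x)+2m(r-y)$ is one of the allowed minorants of $\psi(x,\cdot)$. This is clear for $r\le y$ and for $r\ge x+\ell$, and in between it follows from $2(r-y)\le r-x$. Hence
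\[
f(x,z)\ge\alpha(z-x)+2m(z-y).
\]
The convex function $f(x,r)-\alpha(r-x)$ is at most $0$ at $y-w$ and at most $m\ell$ at $z$. So $f(x,y)\le\alpha(y-x)+3mw$. As $f(y,z)\le(\alpha+m)(z-y)$, we obtain
\[
\Delta_f(x,y,z)\ge m(\ell/2-5w)\ge m\ell/4.
\]

Suppose that \eqref{L} holds, where $\e\ge0$, and put $\nu=h''$. Let $G_n$ be the set removed at stage $n$. Use \eqref{1d}, divide by $\ell$, and sum over the $2^{n-1}$ intervals treated at this stage:
\[
\tfrac18\le\nu(G_n)+\theta_n\nu(C)+40^{n-1}((n-1)!)^2\e.
\]
The sets $G_n$ are disjoint and $\sum\theta_n<1$. Therefore, for every $J$,
\[
J/8\le2\nu(C)+40^J(J!)^2\e.
\]
For $\e=0$ this is impossible. For small $\e>0$, since $2\Theta(h)\ge\nu(C)$, it gives
\[
\Theta(h)\ge c\,\frac{\log(1/\e)}{\log\log(1/\e)}.
\]
\end{exa}

\begin{exa}[Adaptation and monotonicity are necessary]
Let $C=[0,1]$ and $f(x,y)=a(x)(y-x)$, with $a$ continuous and $\frac12\le a\le1$. Taking $z=x$ in \eqref{L} gives
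\[
(a(x)-a(y))(x-y)\le(h'(x)-h'(y))(x-y)+\e.
\]
So if $a$ rises by $1/2$ over an interval of length $4\e$, then $h'$ rises by at least $1/4$ over that interval. For small $\e$, it follows that $\Theta(h)\ge c/\e$ in each of three cases.
\begin{enumerate}
\item[(i)] The function $h$ is required to work for all nondecreasing $a$.
\item[(ii)] The function $h$ is a squared norm, and $a$ has one such rise.
\item[(iii)] The function $a$ rises and falls by $1/2$ on alternate intervals of length $4\e$. Here $f$ is pseudomonotone, because $a>0$.
\end{enumerate}
\end{exa}

\begin{rk}
The logarithmic lower bounds above use bifunctions that are not affine in the second variable. We do not know whether the logarithm is needed for variational inequalities.
\end{rk}

\begin{thebibliography}{99}
\bibitem{AA} G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\R^n$, Math. Z. 230 (1999).
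\bibitem{BBT} H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. 42 (2017).
\bibitem{BO} E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994).
\bibitem{BE} S. Bubeck and R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, Math. Oper. Res. 44 (2019).
\bibitem{CST} M. B. Cohen, A. Sidford and K. Tian, Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, arXiv:2011.06572.
\bibitem{CT} T. M. Cover and J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.
\bibitem{DF} H. Debrunner and P. Flor, Ein Erweiterungssatz f\"ur monotone Mengen, Arch. Math. 15 (1964).
\bibitem{ERR} G. Z. Eskandani, M. Raeisi and Th. M. Rassias, A hybrid extragradient method for solving pseudomonotone equilibrium problems using Bregman distance, J. Fixed Point Theory Appl. 20 (2018).
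\bibitem{EG} L. C. Evans and R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.
\bibitem{JT} A. Jambulapati and K. Tian, Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627.
\bibitem{JM} Z. Jouymandi and F. Moradlou, Extragradient and linesearch algorithms for solving equilibrium problems and fixed point problems in Banach spaces, arXiv:1606.01615.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976).
\bibitem{LFN} H. Lu, R. M. Freund and Yu. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, SIAM J. Optim. 28 (2018).
\bibitem{Mas} G. Mastroeni, On auxiliary principle for equilibrium problems, in: Equilibrium Problems and Variational Models, Kluwer, 2003.
\bibitem{Nem} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004).
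\bibitem{Nes} Yu. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. 152 (2015).
\bibitem{NN} Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.
\bibitem{She} J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, Proc. 49th ACM STOC, 2017.
\bibitem{St1} F. Stonyakin et al., Inexact model: a framework for optimization and variational inequalities, Optim. Methods Softw. 36 (2021).
\bibitem{St2} F. Stonyakin, A. Gasnikov, P. Dvurechensky, A. Titov and M. Alkousa, Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle, J. Optim. Theory Appl. 194 (2022).
\bibitem{TDN} D. Q. Tran, M. L. Dung and V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008).
\end{thebibliography}
\end{document}
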